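# A SHORT PROOF OF THE GRADIENT FORMULA IN TWO-STAGE STOCHASTIC NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Consider a two-stage problem with a convex second stage whose right-hand sides depend differentiably on the first-stage decision. Kaňková expressed the gradient of the optimized function at interior points through Kuhn–Tucker vectors. She assumed Lipschitz and finiteness conditions, and that the right-hand sides have a conditional density given the other second-stage data.

We prove her theorem under the original assumptions, without using the almost everywhere differentiability of concave functions. The linearization error is bounded by a sum of second differences, and the expectation of this sum is estimated by shifting the density.

## 1. INTRODUCTION

Differentiability of the expected recourse function is treated by P. Kall [4] for linear problems. V. Kaňková [5] found the gradient for the nonlinear problems described below. Her argument has three steps:

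- The optimal value is differentiable outside a Lebesgue null set, by Theorem 25.5 of [7].
- The random right-hand side avoids this set, so the chain rule applies almost surely.
- The derivative is carried through a conditional expectation and then an unconditional one.

The later treatments known to us also rest on almost everywhere differentiability; see [8], and Lemma 5 and Corollary 2 of [2]. For expectations of convex functions in general, see [1]. Such proofs are short because the first step is quoted. Here we never differentiate the second-stage optimal value, and use one inequality and one change of variable instead. From convex analysis we quote only the separation of a point from a convex set.

Let $E_n$ be the $n$-dimensional Euclidean space with norm $|\cdot|$, and let $X\subset E_n$, $U\subset E_r$, $Y\subset E_l$ be non-empty convex sets. Let $\eta$ and $\xi$ be random vectors which, after removal of a null event, take their values in sets $Z_1\subset E_{s_1}$ and $Z_2\subset E_{s_2}$. Let $f_0,\dots,f_l$ be continuous real functions on $E_n\times Z_1$, and let $h_0,\dots,h_l$ be continuous real functions on $E_r\times Z_2$. We write $f=(f_1,\dots,f_l)$ and $h=(h_1,\dots,h_l)$. For every $z_2\in Z_2$, the mapping $h(\cdot,z_2)$ is supposed to be differentiable on $U$ and to map $U$ into $\operatorname{int}Y$.

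With inequalities between vectors understood componentwise, the second-stage problem is to find

$$\bar\varphi(z,y)=\sup\{f_0(x,z):x\in\bar K(z,y)\},\qquad \bar K(z,y)=\{x\in X: f(x,z)\le y\}, \tag{1}$$

where $z\in Z_1$, $y\in E_l$. The first stage maximizes $\mathsf E\psi(u,\eta,\xi)$ over $u\in U$, where

$$\varphi(u,z,z_2)=\bar\varphi(z,h(u,z_2)),\qquad \psi(u,z,z_2)=\varphi(u,z,z_2)+h_0(u,z_2).$$

The assumptions of [5], in their original numbering and with positive constants $g,c_1,c_2$, are the following.

1) For every $u\in U$, the conditional distribution of $h(u,\xi)$ given $\eta$ is absolutely continuous with respect to the Lebesgue measure in $E_l$.
2) $|h(u,z_2)-h(u',z_2)|\le g|u-u'|$ for $u,u'\in U$, $z_2\in Z_2$.
3) For $z\in Z_1$, $y\in Y$, the set $\bar K(z,y)$ is non-empty, and either it is compact or $f_0(\cdot,z)$ is bounded on it.
4) $|f_0(x,z)-f_0(x',z)|\le c_1|x-x'|$ for $x,x'\in E_n$, $z\in Z_1$.
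5) The Hausdorff distance between $\bar K(z,y)$ and $\bar K(z,y')$ is at most $c_2|y-y'|$ for $z\in Z_1$, $y,y'\in Y$.
6) For $z\in Z_1$, the function $f_0(\cdot,z)$ is concave and $f_1(\cdot,z),\dots,f_l(\cdot,z)$ are convex on $E_n$.
7) $\mathsf E\varphi(u,\eta,\xi)$ is finite for $u\in\operatorname{int}U$.
8) $\mathsf Eh_0(u,\xi)$ is finite and differentiable on $\operatorname{int}U$.

(We correct two misprints of [5]: the second argument of $h_0$ is $\xi$, and the index $j$ in formula (6) below runs up to $r$.)

## 2. SOME AUXILIARY ASSERTIONS

Throughout, $c=c_1c_2$, the vectors $e_1,\dots,e_l$ form the standard basis of $E_l$, and $\|w\|_1=\sum_i|w_i|$. By 3), $\bar\varphi$ is finite on $Z_1\times Y$.

**Definition.** A vector $v\ge0$ of $E_l$ is a *Kuhn–Tucker vector at* $(z,y)$ if

$$\sup_{x\in X}\,[f_0(x,z)+\langle v,y-f(x,z)\rangle]=\bar\varphi(z,y). \tag{2}$$

The first lemma is classical (cf. [7], Section 28). We include its proof for completeness.

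**Lemma 1.** Let 3)–6) hold, and let $z\in Z_1$, $y\in\operatorname{int}Y$. Then a Kuhn–Tucker vector at $(z,y)$ exists, and every such vector lies in $[0,c]^l$.

Proof. The set $C$ of all pairs $(y',a)$ such that $f(x,z)\le y'$ and $a\le f_0(x,z)$ for some $x\in X$ is convex, and $(y,\bar\varphi(z,y))$ is not in its interior. By separation there is $(v,\lambda)\ne0$ with

$$\lambda\,(a-\bar\varphi(z,y))\le\langle v,y'-y\rangle\qquad\text{for all }(y',a)\in C.$$

Letting $a\to-\infty$ or $y_i'\to+\infty$ gives $\lambda\ge0$ and $v\ge0$. If $\lambda=0$, then by 3) $\langle v,y'-y\rangle\ge0$ for all $y'\in Y$, which forces $v=0$. So we may take $\lambda=1$. The choice $(y',a)=(f(x,z),f_0(x,z))$ gives "$\le$" in (2), and restricting $x$ to $\bar K(z,y)$ gives "$\ge$".

Now let $v$ be any Kuhn–Tucker vector, and take $\delta>0$ with $y-\delta e_i\in Y$. Restricting $x$ in (2) to $\bar K(z,y-\delta e_i)$, we get

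$$\delta v_i\le\bar\varphi(z,y)-\bar\varphi(z,y-\delta e_i).$$

By 4) and 5), the right-hand side is at most $c_1c_2\delta$. □

To be free to shift $y$ outside $Y$, we replace the constraints by the exact penalty of Eremin and Zangwill [9]. With $s^+=\max(s,0)$, put

$$p(z,y)=\sup_{x\in X}\Big[f_0(x,z)-c\sum_{i=1}^l(f_i(x,z)-y_i)^+\Big],\qquad z\in Z_1,\ y\in E_l .$$

The bracket is jointly concave in $(x,y)$, so $p$ is concave in $y$. The bracket is $c$-Lipschitz in each $y_i$, and $p$ inherits this property. Finally, $p$ is a supremum of continuous functions of $(z,y)$, so it is lower semicontinuous and hence Borel measurable. The next lemma shows that $p$ is finite, and bounds its linearization error by

$$D_t(z,y)=\sum_{i=1}^l\,[\,2p(z,y)-p(z,y+te_i)-p(z,y-te_i)\,],\qquad t>0 .$$

**Lemma 2.** Let 3)–6) hold. Then $p$ is finite and $p=\bar\varphi$ on $Z_1\times\operatorname{int}Y$. If $v$ is a Kuhn–Tucker vector at $(z,y)\in Z_1\times\operatorname{int}Y$, then

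$$0\le p(z,y)+\langle v,w\rangle-p(z,y+w)\le D_t(z,y)\qquad\text{whenever }\|w\|_1\le t. \tag{3}$$

Proof. Take $z,y,v$ as stated, which is possible by Lemma 1. Since $0\le v_i\le c$, we have $-cs^+\le-v_is$ for all real $s$. Hence (2) yields

$$-\infty<p(z,y+w)\le\bar\varphi(z,y)+\langle v,w\rangle\qquad\text{for all }w\in E_l .$$

The penalty vanishes on $\bar K(z,y)$, so also $p(z,y)\ge\bar\varphi(z,y)$. Thus $p$ is finite, $p(z,y)=\bar\varphi(z,y)$, and the middle term $R(w)$ of (3) is a non-negative convex function of $w$.

If $\|w\|_1\le t$, then $w$ is a convex combination of the points $\pm te_i$. Therefore

$$R(w)\le\sum_{i=1}^l[R(te_i)+R(-te_i)]=D_t(z,y),$$

because the terms containing $v$ cancel. □

**Remark.** Second differences are a standard test for differentiability of convex functions ([6], Chapter 1), and the sufficiency of the coordinate directions is also classical (cf. [7], Theorem 25.2). What matters here is that $D_t$ contains neither $v$ nor $w$. So (3) bounds the effect of a *random* increment $w$ by finitely many *deterministic* shifts.

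Such shifts can be moved onto a density, as is customary in smoothing by convolution (cf. [3], Lemma 11 of the arXiv version).

**Lemma 3.** Let 1) and 3)–6) hold, let $u\in U$, and put $H=h(u,\xi)$. Then $\mathsf ED_t(\eta,H)=o(t)$ as $t\downarrow0$.

Proof. Let $\mu$ be the product of the distribution of $\eta$ and the Lebesgue measure in $E_l$. By 1), the pair $(\eta,H)$ has a density $\rho$ with respect to $\mu$.

Fix $i$ and $t$, and put $q(z,y)=p(z,y)-p(z,y-te_i)$, so that $|q|\le ct$. The $i$-th term of $D_t(z,y)$ equals $q(z,y)-q(z,y+te_i)$. By a change of variable, its expectation at $(\eta,H)$ is

$$\int q(z,y)\,[\rho(z,y)-\rho(z,y-te_i)]\,d\mu .$$

Consequently,

$$\mathsf ED_t(\eta,H)\le c\,t\,m(t),\qquad\text{where}\quad m(t)=\sum_{i=1}^l\int|\rho(z,y)-\rho(z,y-te_i)|\,d\mu. \tag{4}$$

It remains to recall why $m(t)\to0$. This is evident if $\rho$ is replaced by the indicator of $A\times Q$, with $A$ measurable and $Q$ a bounded box. Linear combinations of such indicators are dense in $L^1(\mu)$, and shifts in $y$ preserve the norm of that space. □

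**Remark.** Lemmas 2 and 3 also settle the measurability of the Kuhn–Tucker vector. For $w=te_i$, inequality (3) reads

$$0\le v_i-\frac{p(\eta,H+te_i)-p(\eta,H)}{t}\le\frac{D_t(\eta,H)}{t}, \tag{5}$$

where $v$ is any Kuhn–Tucker vector at $(\eta,H)$. The right-hand side tends to $0$ in mean, hence almost surely along some sequence $t\downarrow0$. So $v$ is almost surely unique, and almost surely equal to a limit of random vectors.

## 3. MAIN RESULTS

**Theorem** (Kaňková [5])**.** In the setting of Section 1, let assumptions 1)–8) hold. For $z\in Z_1$, $y\in\operatorname{int}Y$, let $v(z,y)$ be an arbitrarily chosen Kuhn–Tucker vector of problem (1). Then $\mathsf E\psi(u,\eta,\xi)$ is differentiable at every $u\in\operatorname{int}U$, and

$$\frac{\partial\,\mathsf E\psi(u,\eta,\xi)}{\partial u_j}=\frac{\partial\,\mathsf Eh_0(u,\xi)}{\partial u_j}+\mathsf E\sum_{i=1}^l v_i(\eta,h(u,\xi))\,\frac{\partial h_i(u,\xi)}{\partial u_j},\qquad j=1,\dots,r. \tag{6}$$

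Proof. Fix $u\in\operatorname{int}U$. Put $H=h(u,\xi)$ and $v=v(\eta,H)$, and let $J$ be the Jacobian matrix of $h(\cdot,\xi)$ at $u$. By Lemma 1 and (5), $v$ is a bounded random vector. The entries of $J$ are measurable as limits of difference quotients, and $|Jd|\le g|d|$ for all $d\in E_r$ by 2).

For $d\neq0$ with $u+d\in\operatorname{int}U$, put $W=h(u+d,\xi)-H$ and $t=g\sqrt l\,|d|$. Then $\|W\|_1\le t$ by 2). Both $H$ and $H+W$ lie in $\operatorname{int}Y$, so Lemma 2 gives

$$0\le\varphi(u,\eta,\xi)+\langle v,W\rangle-\varphi(u+d,\eta,\xi)\le D_t(\eta,H).$$

We take expectations, which are finite by 7). Since $v\in[0,c]^l$, we obtain

$$\big|\mathsf E\varphi(u+d,\eta,\xi)-\mathsf E\varphi(u,\eta,\xi)-\mathsf E\langle v,Jd\rangle\big|\le\mathsf ED_t(\eta,H)+c\,\mathsf E\|W-Jd\|_1. \tag{7}$$

The first term on the right is $o(|d|)$ by Lemma 3. The second is $o(|d|)$ by bounded convergence, since $\|W-Jd\|_1/|d|$ is at most $2g\sqrt l$ and tends to $0$ pointwise as $d\to0$. Thus $\mathsf E\varphi(\cdot,\eta,\xi)$ is differentiable at $u$ with gradient $\mathsf E[J^{\mathsf T}v]$. Adding $\mathsf Eh_0$ and using 8), we get (6). □

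**Remark.** If differentiability of $h$ and $\mathsf Eh_0$ is taken to mean only the existence of partial derivatives, the same proof with $d$ parallel to the $j$-th axis still gives (6).

## 4. CONCLUSION

The theorem of [5] has been proved with its assumptions unchanged. The devices in Lemmas 1–3 are known individually, as indicated there. The contribution of this note is their combination, in which inequality (3) and the shift (4) replace the almost everywhere differentiability theorem, its exceptional sets and the chain rule. The same estimates show that the expectation in (6) is well defined for every choice of Kuhn–Tucker vectors. Relations (4) and (7) also bound the linearization error explicitly, in terms of the $L^1$ modulus of continuity of the density and the linearization error of $h$.
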